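# How Far Is Multi-Mode Tensor Group Sparsity from the Nuclear Norm?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-mode tensor group sparsity (MTGS) was introduced to model outliers that occupy fibers in several directions. It always dominates the tensor nuclear norm. For matrices, the two norms agree up to a constant once the entries receive random signs. We determine what happens at every higher order. For $d\times\dots\times d$ tensors of order $K\ge3$, the largest ratio between the MTGS norm and the expected nuclear norm under random signs is

$$(\log d\,\log\log d)^{\frac{K-2}{2K-2}},$$

up to constants depending only on $K$. The ratio remains unbounded when the signs are chosen to maximize the nuclear norm. Consequently, Lust-Piquard's coefficient theorem for matrices fails at every order $K\ge3$. The upper bound combines a dual certificate built from stopped Brownian motions with a greedy decomposition of sparse rank-one tensors.

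## 1 Introduction

Convex robust tensor decomposition separates a signal from outliers by penalizing them with different norms. To handle row-wise, column-wise and tube-wise corruption together, Qiu et al. (2024) proposed the MTGS norm, which is the least cost of writing a tensor as a sum of fibers in all modes.

A single fiber is also a rank-one tensor, so the low-rank penalty competes with MTGS for the same data. When many fibers are aligned, the nuclear norm is much smaller than MTGS. One expects independent signs to destroy such alignment. For matrices this is true, by the noncommutative Khintchine inequality (Lust-Piquard and Pisier 1991). For tensors it leads to two questions:

**Q1:** When the entries have independent random signs, by how much can a general rank-one decomposition beat the best decomposition into fibers?

**Q2:** Can a deliberate choice of signs always reduce this advantage to a constant?

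Our contributions are as follows.

- We answer Q1 for every order, with matching upper and lower bounds (Theorem 1). At order three the answer is $(\log d\log\log d)^{1/4}$. The sharp Gaussian estimates of Dai and Wang (2026) give $\sqrt{\log d}$ by duality.
- We answer Q2 negatively, using a tensor with one nonzero entry in each fiber (Theorem 2).
- We derive nuclear norm estimates for arbitrary independent centered entries, a sharp spectral norm bound for randomly signed Latin squares, and a necessary condition on the outlier penalty (Section 5).

## 2 Notations and Preliminaries

Tensors are real, have order $K$, and are indexed by $e\in[d]^K$. A *fiber* is obtained by fixing $K-1$ indices, and a *slice* by fixing $K-2$. The entrywise product is $\circ$. The tensors $\varepsilon$ and $g$ have independent uniform $\pm1$ entries and independent standard Gaussian entries, respectively. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $K$.

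A *tuple* is a list $x=(x^1,\dots,x^K)$ of vectors in the Euclidean unit ball, and $\otimes x=x^1\otimes\dots\otimes x^K$. The spectral norm is $\|X\|=\sup_x\langle X,\otimes x\rangle$, and the nuclear norm $\|\cdot\|_*$ is its dual. We write $\|B\|_{\rm fib}$ for the largest Euclidean norm of a fiber of $B$.

**Definition 1** (MTGS; Qiu et al. 2024). Let $\|S_{(k)}\|_{2,1}$ be the sum of the Euclidean norms of the mode-$k$ fibers of $S$. Then

$$\|S\|_{\rm mtgs}=\inf_{S=S^1+\dots+S^K}\ \sum_{k=1}^K\|S^k_{(k)}\|_{2,1}.$$

We have set the mode weights to one. Other fixed positive weights change only the constants.

**Lemma 1.** *The MTGS norm is invariant under sign changes of the entries, its dual is $\|\cdot\|_{\rm fib}$, and $\|S\|_*\le\|S\|_{\rm mtgs}\le\sum_e|S_e|$.*

*Proof.* Its unit ball is the convex hull of the tensors of unit Frobenius norm supported on one fiber. This set is sign invariant, contains the coordinate tensors, and consists of rank-one tensors. ∎

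**Lemma 2** (Boedihardjo 2024, Theorem 1.1). *For every tensor $B$,*

$$\mathbb E\|g\circ B\|\lesssim\|B\|_{\rm fib}+(\log d)^2\max_e|B_e|.$$

## 3 Multi-Mode Outliers with Random Signs

We allow the positions and magnitudes of the outliers to be arbitrary and randomize only their signs.

**Definition 2.** The *fiber gap* is

$$\Gamma_K(d)=\sup_{S\ne0}\frac{\|S\|_{\rm mtgs}}{\mathbb E\|\varepsilon\circ S\|_*}.$$

Lemma 1 gives $\Gamma_K(d)\ge1$. Padding with zeros shows that $\Gamma_K$ is nondecreasing in $d$, and that upper bounds on it also apply to rectangular tensors whose largest side is $d$. The matrix result mentioned above says that $\Gamma_2(d)\asymp1$.

**Definition 3.** For $d=2^h$, identify $[d]$ with $\mathbb F_2^h$. The *parity tensor* $\Lambda$ is the indicator of $\{e:e_1+\dots+e_K=0\}$.

Each fiber of $\Lambda$ contains exactly one nonzero entry. Thus $\|\Lambda\|_{\rm fib}=1$, and Lemma 1 gives $\|\Lambda\|_{\rm mtgs}=d^{K-1}$.

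## 4 Sharp Comparison of the Two Norms

The first theorem answers Q1.

**Theorem 1.** *Let $K\ge3$ and $\gamma=\frac{K-2}{2K-2}$. For all $d\ge3$,*

$$\Gamma_K(d)\asymp(\log d\,\log\log d)^{\gamma}.$$

*In particular, every tensor $S$ satisfies*

$$\mathbb E\|\varepsilon\circ S\|_*\le\|S\|_{\rm mtgs}\lesssim(\log d\,\log\log d)^{\gamma}\ \mathbb E\|\varepsilon\circ S\|_*.$$

*When $d$ is a power of two, $S=\Lambda$ attains the right-hand bound up to a constant.*

The upper bound is proved in Appendices A.1–A.5, and the lower bound in Appendix A.6.

The obvious approach to the upper bound is to choose $B$ dual to $S$ and test $\varepsilon\circ S$ against $\varepsilon\circ B$. A uniform bound on that certificate cannot give the right exponent. Following Seginer (2000), let $B$ be block diagonal, with blocks of side $m\approx c(\log d)^{1/K}$ and entries $m^{-1/2}$. With high probability some block receives only plus signs. Then $\|\varepsilon\circ B\|\gtrsim(\log d)^{(K-1)/(2K)}$, and this exponent exceeds $\gamma$. Our certificate suppresses such rare blocks while remaining dominated by a Gaussian tensor.

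The second theorem answers Q2.

**Theorem 2.** *Let $K\ge3$. As $d=2^h\to\infty$,*

$$\max_{\omega\in\{\pm1\}^{[d]^K}}\|\omega\circ\Lambda\|_*=o(\|\Lambda\|_{\rm mtgs}),$$

*and*

$$\min\{\|X\|:\ |X_e|\ge\Lambda_e\text{ for all }e\}\longrightarrow\infty.$$

The proof is in Appendix A.7. In contrast, every matrix $B$ is dominated entrywise in absolute value by a matrix of spectral norm $O(\|B\|_{\rm fib})$ (Lust-Piquard 1997).

## 5 Consequences

### 5.1 General independent entries

**Corollary 1.** *If $Z$ has independent, integrable, centered entries, then*

$$\mathbb E\|Z\|_*\le\mathbb E\|Z\|_{\rm mtgs}\lesssim(\log d\log\log d)^\gamma\,\mathbb E\|Z\|_*.$$

*Proof.* Apply Theorem 1 conditionally on $Z$, and use the symmetrization inequality $\mathbb E\|\varepsilon\circ Z\|_*\le2\mathbb E\|Z\|_*$. ∎

The tensor nuclear norm is NP-hard to compute (Friedland and Lim 2018), whereas MTGS is the value of a second-order cone program.

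### 5.2 Randomly signed Latin squares

**Corollary 2.** *If $B$ is a $0/1$ tensor with at most one nonzero entry in each fiber, then $\mathbb E\|\varepsilon\circ B\|\lesssim(\log d\log\log d)^\gamma$. The tensor $\Lambda$ attains this order.*

*Proof.* The tensor $\sqrt{2/\pi}\,\varepsilon\circ B$ has slices of norm at most one and has the law of $\mathbb E[g\circ B\mid\operatorname{sign}g]$. By Jensen's inequality it satisfies the hypotheses of Proposition 1 in the appendix, which gives the upper bound.

For the lower bound, $\|\varepsilon\circ\Lambda\|\ge d^{K-1}/\|\varepsilon\circ\Lambda\|_*$. Apply Jensen's inequality and Theorem 1. ∎

### 5.3 The outlier penalty

Consider minimizing $\|T\|_*+\tau\|S\|_{\rm mtgs}$ subject to $T+S=T^*+S^*$. Comparison with $(T^*+S^*,0)$ shows that $(T^*,S^*)$ can be optimal only if

$$\tau\|S^*\|_{\rm mtgs}\le\|S^*\|_*.$$

By Theorem 1 and Markov's inequality, recovering $S^*=\varepsilon\circ\Lambda$ with probability $1/2$ requires $\tau\lesssim(\log d\log\log d)^{-\gamma}$. By Theorem 2, any fixed $\tau>0$ fails for every signing of $\Lambda$ and every $T^*$ once $d$ is large. Both obstructions also apply to the tensor ring nuclear norm used by Qiu et al., since that norm is at most $\|\cdot\|_*$.

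## 6 Related Works

Fiber outliers in one mode were studied by Hu and Work (2020), and robust decomposition with the tensor nuclear norm by Driggs, Becker and Boyd-Graber (2019).

The closest question we know is due to Pisier (2011). He suggested a three-term formula for general Rademacher series in $\ell_2\widehat\otimes\ell_2\widehat\otimes\ell_2$, which would imply that $\Gamma_3$ is bounded. Fang et al. (2026) proved that this space has no finite cotype. Their coefficient tensors are built from Clifford generators and are not single entries. We know of no earlier determination of the growth of $\Gamma_K$.

Spectral norms of tensors with independent entries have been estimated by Boedihardjo (2024), Dai and Wang (2026), and Lin and Lu (2026). Dai and Wang replace $(\log d)^2$ in Lemma 2 by $\sqrt{\log d}$, which is optimal for Gaussian entries. Prochno (2026) uses a $(\log d)^2$ bound for randomly signed cyclic group tensors. Corollary 2 improves both bounds for those tensors.

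Our proof borrows several ideas:

- Truncated dual certificates appear in Haagerup and Musat (2007).
- The moving resolvent barrier comes from Batson, Spielman and Srivastava (2012), and convex comparison of diffusions from Hajek (1985).
- Lemma 4 adapts Boedihardjo's comparison argument and Maurey's sampling method.
- Lemma 5 combines Bilu and Linial (2006) with the component argument of Beck (1991).
- The seeds in Lemma 6 resemble the fingerprints of the container method (Balogh, Morris and Samotij 2015; Saxton and Thomason 2015). Its doubling potential is related to the two-query code bound of Goldreich et al. (2006).

## 7 Conclusions and Discussions

Under random signs, a decomposition into fibers is optimal among all rank-one decompositions up to the factor $(\log d\log\log d)^{(K-2)/(2K-2)}$. This factor cannot be improved. Its source is the large number of small subgroup tables on which the signs of the parity tensor happen to be constant.

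**Limitations.** We have not optimized the dependence on $K$. For the best choice of signs, we show that the gap is unbounded and at most $\Gamma_K(d)$, but we do not determine its order. Section 5.3 gives a necessary condition for recovery and no sufficient one.

## Appendix A: Proofs

We may assume that $d$ is large in terms of $K$. Put $L=\log d$ and $\ell=\log L$. "With high probability" means with probability $1-O_K(d^{-2K})$.

### A.1 The dual certificate

Let $B\ge0$ with $\|B\|_{\rm fib}\le1$, and put $\kappa=16K^2+2$. Call a random tensor $X$ *$B$-regular* if:

- $X$ vanishes wherever $B$ does, and every slice of $X$ has operator norm at most $\kappa$;
- $\mathbb EF(X)\le\mathbb EF(g\circ B)$ for every convex $F\ge0$ of at most exponential growth.

Write $\|U\|_B^2=\sum_eB_e^2U_e^2$ and $w(\mathcal U)=\mathbb E\sup_{U\in\mathcal U}\langle g\circ B,U\rangle$. Suppose that $\mathcal U$ is bounded and $\|U\|_B\le v$ on $\mathcal U$. Taking $F=\exp(t\sup_{U\in\mathcal U}\langle\cdot,U\rangle)$ with $t>0$ and using Gaussian concentration gives, for every $B$-regular $X$,

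$$\mathbb P\Big(\sup_{U\in\mathcal U}\langle X,U\rangle>w(\mathcal U)+v\sqrt{2u}\Big)\le\exp(-u).\tag{1}$$

**Lemma 3.** *There is a $B$-regular $X$, coupled with $\varepsilon$, such that $\mathbb E[\varepsilon_eX_e]\ge B_e/2$ for all $e$.*

*Proof.* Take independent standard Brownian motions $W_e$ and set $X_e(t)=B_eW_e(t\wedge\tau_e)$, with stopping times defined as follows. For each slice of $X(t)$, let $A(t)$ be its $2d\times2d$ symmetric dilation, and put

$$R(t)=\big((16K^2+2t)I-A(t)\big)^{-1}.$$

Stop entry $e$ permanently as soon as, in some slice through $e$, the diagonal entry of $R$ at the row or column of $e$ reaches $1$. There are finitely many stopping events, so this defines the process until one of the resolvents blows up.

Fix a slice. Let $H_e$ be the dilation of the matrix unit at $e$. Itô's formula gives

$$dR=R\,(dA)\,R+R\Big(\sum_{e:\ \tau_e>t}B_e^2H_eRH_e-2I\Big)R\,dt,$$

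where the sum runs over the slice. If $e$ has row $u$ and column $v$ and has not stopped, then $H_eRH_e$ is positive semidefinite, is supported on $\{u,v\}$, and has trace $R_{uu}+R_{vv}\le2$. Hence $H_eRH_e\preceq2H_e^2$. Also $\sum_eB_e^2H_e^2\preceq I$, by the fiber bound. The drift is therefore negative semidefinite.

Each $R_{uu}$ is thus a nonnegative local supermartingale, and

$$\mathbb P\big(\sup_tR_{uu}(t)\ge y\big)\le\frac1{16K^2y}.$$

Letting $y\to\infty$ rules out blow-up, so all slices of $X=X(1)$ have norm at most $\kappa$. Each entry lies in $\binom K2$ slices, so taking $y=1$ gives $\mathbb P(\tau_e\le1)\le1/16$. With $\varepsilon_e=\operatorname{sign}W_e(1)$, Cauchy–Schwarz yields

$$\mathbb E[\varepsilon_eW_e(1\wedge\tau_e)]\ge\sqrt{2/\pi}-\sqrt{\mathbb E(1-\tau_e)_+}\ge\sqrt{2/\pi}-\tfrac14\ge\tfrac12.$$

Finally, $f(t,Y)=\mathbb EF(Y+\sqrt{1-t}\,g\circ B)$ is convex in $Y$ and solves the backward heat equation. The drift of $f(t,X(t))$ is $-\frac12\sum_{\tau_e\le t}B_e^2\partial_e^2f\le0$. Since $f\ge0$, it follows that $\mathbb EF(X)\le f(0,0)$. ∎

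The main estimate is the following.

**Proposition 1.** *If every nonzero entry of $B$ is at least $L^{-2}$ and $X$ is $B$-regular, then $(\mathbb E\|X\|^2)^{1/2}\lesssim(L\ell)^\gamma$.*

*Proof of the upper bound in Theorem 1, assuming Proposition 1.* We may take $S\ge0$. Choose $B\ge0$ with $\|B\|_{\rm fib}\le1$ and $\langle S,B\rangle=\|S\|_{\rm mtgs}$. Split $B=B'+B''$, where $B'$ contains the entries that are at least $L^{-2}$. Let $X'$ be given by Lemma 3 for $B'$, and set $X=X'+\varepsilon\circ B''$.

Lemma 2, Gaussian concentration and the comparison of signs with Gaussians give $\mathbb E\|\varepsilon\circ B''\|^2\lesssim1$. Therefore

$$\tfrac12\|S\|_{\rm mtgs}\le\mathbb E\langle\varepsilon\circ S,X\rangle\lesssim(L\ell)^\gamma\big(\mathbb E\|\varepsilon\circ S\|_*^2\big)^{1/2}.$$

The Khintchine–Kahane inequality finishes the proof. ∎

Appendices A.2–A.5 prove Proposition 1 and assume its hypotheses. In particular, each fiber of $B$ has at most $L^4$ nonzero entries. Set

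$$N_0=\lceil L^4\rceil,\qquad N=2N_0^{K+1}.$$

A vector is *$n$-sparse* if it has at most $n$ nonzero coordinates, and *$n$-flat* if all its squared coordinates are at most $1/n$. Separating the $n$ largest coordinates writes any vector in the unit ball as an $n$-sparse vector plus an $n$-flat vector.

We repeatedly use the following consequence of the fiber bound. With all indices other than $e_k$ fixed,

$$\sum_{e_k}B_e^2(x^k_{e_k})^2\le\|x^k\|_\infty^2.\tag{2}$$

### A.2 Three very flat factors

For a pseudometric $\rho$ with covering numbers $\mathcal N(\eta)$, let $\mathcal I(\rho)=\int_0^\infty\sqrt{\log\mathcal N(\eta)}\,d\eta$. We use three known facts.

**(F1)** If centered Gaussian processes satisfy $\mathbb E(Z_x-Z_y)^2\le\mathbb E(Z'_x-Z'_y)^2+\rho(x,y)^2$, then $\mathbb E\sup Z\le\mathbb E\sup Z'+C\,\mathcal I(\rho)$ (Boedihardjo 2024, Lemma 3.4).

**(F2)** The mean $\bar\xi$ of $s$ independent copies of $\xi\in[0,c]$ satisfies $\mathbb P\big(|\bar\xi^{1/2}-(\mathbb E\xi)^{1/2}|\ge u\sqrt{c/s}\big)\le2\exp(-u^2/4)$ (ibid., Lemma 2.4).

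**(F3)** For a bounded set $\mathcal H\subset\mathbb R^d$ and a standard Gaussian vector $g$,

$$\mathbb E\sup_{h\in\mathcal H}\|g\circ h\|_2\lesssim\sup_{h\in\mathcal H}\|h\|_2+\mathcal I(\|\cdot\|_\infty),$$

with covering numbers taken on $\mathcal H$. This is Krahmer, Mendelson and Rauhut (2014, Section 3) for diagonal matrices, combined with Dudley's bound.

**Lemma 4.** *With high probability, $\langle X,\otimes x\rangle\lesssim1$ for all tuples with at least three $N_0$-flat factors.*

*Proof.* Fix the three modes and put $\delta=L^{-2}$. Define

$$h^k_i(x)=\Big(\sum_{e:\,e_k=i}B_e^2\prod_{l\ne k}(x^l_{e_l})^2\Big)^{1/2},\qquad\rho(x,y)=\max_{k,i}|h^k_i(x)-h^k_i(y)|.$$

Then $\|h^k(x)\|_2\le1$. By (2), $h^k_i(x)\le\delta$ and $\|\otimes x\|_B\le\delta$.

*Entropy.* Fix an integer $s\ge1$, and put $u=2\sqrt{\log(4Kd)}$ and $\delta'=\delta+u/\sqrt s$. One mode $l$ at a time, replace the vector $((x^l_i)^2)_i$ by the mean of $s$ independent samples. Each sample is the $i$th basis vector with probability $(x^l_i)^2$, and is zero with the remaining probability.

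Suppose that the three flat factors currently have sup norm at most $\delta'$. For $k\ne l$, the quantity $(h^k_i)^2$ is linear in the vector being replaced. Its coefficients lie in $[0,\delta'^2]$ by (2), because a flat mode lies outside $\{k,l\}$.

By (F2) and a union bound, some outcome changes every $|x^l_i|$ by at most $u/\sqrt s$ and every $h^k_i$ by at most $u\delta'/\sqrt s$. Each mode is replaced once, so the bound $\delta'$ persists.

We end at one of at most $(d+1)^{Ks}$ tuples, within $\rho$-distance $Ku\delta'/\sqrt s$ of $x$. We can also cover $[0,\delta]^{Kd}$ by a grid. Together these give, for $0<\eta\le\delta$,

$$\log\mathcal N(\eta)\lesssim\min\Big\{\frac{\delta^2L^2}{\eta^2}+\frac{L^2}{\eta},\ d\log\frac{3\delta}\eta\Big\}.$$

Splitting the integral at $\delta/d$ gives

$$\mathcal I(\rho)\lesssim\delta L^2+L\sqrt\delta+\delta\sqrt{L/d}\lesssim1.$$

*Comparison.* Given $x$ and $y$, let $z^k_i$ be the point closest to zero in the interval between $x^k_i$ and $y^k_i$. Coordinatewise, $|z|\le|x|$ and $|x-z|\le|x-y|$. Telescoping gives

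$$\|\otimes x-\otimes z\|_B\le\sum_k\|h^k(x)\circ(x^k-y^k)\|_2\le\sum_k\|h^k(x)\circ x^k-h^k(y)\circ y^k\|_2+K\rho(x,y).$$

The same final bound holds for $\|\otimes y-\otimes z\|_B$. Hence (F1) applies, with the pseudometric $\sqrt8K\rho$, to

$$Z_x=\langle g\circ B,\otimes x\rangle,\qquad Z'_x=\sqrt{8K}\sum_k\langle g^k,h^k(x)\circ x^k\rangle,$$

where the $g^k$ are independent standard Gaussian vectors. By Cauchy–Schwarz and (F3), $\mathbb E\sup Z'\lesssim1$. Thus $\mathbb E\sup Z\lesssim1$, and (1) with $v=\delta$ completes the proof. ∎

### A.3 Localizing the remaining two factors

Let $M_0$ be the supremum of $\langle X,\otimes x\rangle$ over tuples whose factors are all $N$-sparse.

We use Lemma 3.3 of Bilu and Linial (2006), applied to a symmetric dilation. Suppose that all rows and columns of a matrix $A$ have $\ell_1$ norm at most $D$, that $0<\theta\le D$, and that $|\mathbf 1_I^\top A\mathbf 1_{I'}|\le\theta\sqrt{|I||I'|}$ for all sets $I,I'$. Then $\|A\|\lesssim\theta(1+\log(D/\theta))$.

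**Lemma 5.** *With high probability, $\langle X,\otimes x\rangle\lesssim M_0+\ell^{3/2}$ for all tuples with at least $K-2$ factors that are $N_0$-sparse.*

*Proof.* Say these factors are $x^3,\dots,x^K$. Taking a $1/2$-net on each possible support, we may restrict them to a fixed family of at most $(5d)^{KN_0}$ choices, at the cost of a factor $2^K$.

Fix one choice, and let $A$ be the matrix obtained by contracting $X$ with these factors. It is supported on a deterministic bipartite graph $G$ of maximum degree at most $\Delta=N_0^{K-1}$. Its rows and columns have $\ell_1$ norm at most $\kappa\Delta$.

Put $\theta^2=4\log(24\Delta^3)$. A *witness* is a connected set $I\sqcup I'$ of rows and columns with

$$|\mathbf 1_I^\top A\mathbf 1_{I'}|>\theta\sqrt{|I||I'|}.$$

Fix disjoint sets $I_i\sqcup I_i'$, with both parts nonempty, of sizes $m_i$ summing to $m$. Fix signs $\omega_i$, and put

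$$U=\sum_i\frac{\omega_im_i}{\sqrt{|I_i||I_i'|}}\ \mathbf 1_{I_i}\otimes\mathbf 1_{I'_i}\otimes x^3\otimes\dots\otimes x^K.$$

The fiber bound gives $\|U\|_B^2\le\sum_im_i^2/\max(|I_i|,|I_i'|)\le2m$. If all these sets are witnesses with the given signs, then $\langle X,U\rangle>\theta m$. By (1), this has probability at most $\exp(-\theta^2m/4)$.

Let $G^2$ join vertices at distance at most two in $G$. At most $2d(3\Delta^2)^m$ sets of size $m$ are connected in $G^2$. Each has at most $(\Delta+1)^m$ partitions into $G$-connected parts, as one sees by choosing a rooted spanning forest. There are at most $2^m$ choices of signs.

The probability that some $G^2$-connected disjoint union of witnesses has size at least $N_0^2$ is therefore at most

$$\sum_{m\ge N_0^2}2d\,2^{-m}=4d\,2^{-N_0^2}.$$

With high probability, no such union exists for any choice in the net.

On this event, let $Q$ be the union of a maximal family of disjoint witnesses, and let $A'$ be $A$ with the rows and columns in $Q$ set to zero. There is no witness disjoint from $Q$. Splitting arbitrary sets into connected components and using Cauchy–Schwarz verifies the Bilu–Linial hypothesis for $A'$. Hence $\|A'\|\lesssim\ell^{3/2}$.

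Enlarge each $G^2$-component of $Q$ by its $G$-neighbors. The enlarged sets are disjoint and have size at most $N_0^2(\Delta+1)\le N$. The matrix $A-A'$ is block diagonal on them. Each block is a difference of two submatrices of $A$ with at most $N$ rows and columns. Thus $\|A-A'\|\le2M_0$. ∎

Split every factor of an arbitrary tuple at level $N_0$. Each of the $2^K$ resulting terms has three flat factors or $K-2$ sparse factors. Lemmas 4 and 5 therefore give, with high probability,

$$\|X\|\lesssim M_0+\ell^{3/2}.\tag{3}$$

### A.4 Decomposing sparse rank-one tensors

This part is deterministic. A *vertex* is a pair $(k,i)\in[K]\times[d]$. Identify an index $e$ with the vertex set $\{(k,e_k):k\in[K]\}$. A set $\lambda$ of $K-2$ vertices *links* $u$ and $v$ if $\lambda\cup\{u,v\}$ is an index at which $B$ is nonzero.

For a set $\sigma$ of vertices, called *seeds*, let $G_\sigma$ join the pairs linked by a subset of $\sigma$. Its maximum degree is at most $|\sigma|^{K-2}L^4$. Put

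$$J=\lceil\log_2(KN)\rceil,\qquad R_0=2J+4.$$

Let $\operatorname{hull}(\sigma)$ be the set of vertices within distance $R_0+J$ of $\sigma$ in $G_\sigma$. It depends only on $B$ and $\sigma$. Since $J\lesssim\ell$,

$$\log|\operatorname{hull}(\sigma)|\lesssim\ell^2\quad\text{when }1\le|\sigma|\le KN.\tag{4}$$

**Lemma 6.** *Let $a\ge1$ be an integer. Suppose that all factors of $x$ are $N$-sparse and that $x^1,x^2,x^3$ are $a$-flat. Then $\otimes x=P+\sum_{j=0}^JU_j$, where:*

1. *$P$ is a nonnegative combination, of total weight at most $6$, of tensors $y^1\otimes y^2\otimes x^3\otimes\dots\otimes x^K$. Here $y^1,y^2$ are $N$-sparse unit vectors, at least one of which is $a$-sparse.*
2. *$\|U_j\|_*\le14$ and $\|U_j\|_B\le1$. Moreover, $U_j$ is supported on indices contained in the hull of a set of at most $\min(4K2^j,KN)$ seeds.*
3. *$\sum_j2^{j/2}\|U_j\|_B\lesssim\sqrt{\ell/a}$.*

*Proof.* Assume $\otimes x\ne0$. Give vertex $(k,i)$ the mass $p(k,i)=(x^k_i)^2$, and let $V$ be the set of vertices of positive mass. Then $|V|\le KN$ and $p(V)\le K$. A *label* is a subset of $V$ of size $K-2$. With distances taken in $G_\sigma$, define

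$$Z_\sigma(v)=\sum_{w\in V}2^{-\operatorname{dist}(v,w)},\qquad\Phi(\sigma)=\sum_{v\in V}p(v)\log Z_\sigma(v).$$

Both are nondecreasing in $\sigma$, and $0\le\Phi\le K\log(KN)$.

*Construction.* Start with no seeds and no marked vertices. For $j=0,\dots,J$, let $C_j$ be the set marked before stage $j$. Stage $j$ has three phases.

- **(i)** Repeat $2^j$ times: add to the seeds a label that increases $\Phi$ the most. Let $\varphi_j$ be the total increase in this phase, and let $\operatorname{dist}_j$ be the graph distance at its end.
- **(ii)** Let $T_j(\lambda)$ be the set of vertices of $V$ linked by $\lambda$ to a vertex of $C_j$. Repeat $2^j$ times: choose a label maximizing the unmarked mass of $T_j(\lambda)$, add it to the seeds, and mark $T_j(\lambda)$.
- **(iii)** Let $T'_j(u)=\{v\in V:\operatorname{dist}_j(u,v)\le R_0\}$. Repeat $2^j$ times: choose $u\in V$ maximizing the unmarked mass of $T'_j(u)$, add it to the seeds, and mark $T'_j(u)$.

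After stage $j$ there are at most $\min(4K2^j,KN)$ seeds. By induction, $C_{j+1}$ lies within distance $R_0+j$ of them. Each step of (iii) marks a new vertex if any remains, so $C_{J+1}=V$.

Put $D_j=C_{j+1}\setminus C_j$ and $\mu_j=p(D_j)$. Then

$$\sum_j\mu_j\le K,\qquad\sum_j\varphi_j\lesssim\ell.\tag{5}$$

The greedy choices in (ii) and (iii) give, for every label $\lambda$ and every $u\in V$,

$$p(T_j(\lambda)\setminus C_{j+1})\le2^{-j}\mu_j,\qquad p(T'_j(u)\setminus C_{j+1})\le2^{-j}\mu_j.\tag{6}$$

*Claim.* For every label $\lambda$, some set $O\subset V$ of mass at most $5\cdot2^{-j}\varphi_j$ meets every pair $\{u,v\}\subset V$ that is linked by $\lambda$ and has $\operatorname{dist}_j(u,v)>R_0$.

To prove the claim, choose a step of (i) whose gain is at most $2^{-j}\varphi_j$, and let $\sigma$ be the seeds just before it. Every pair in question also has distance greater than $R_0$ in $G_\sigma$. From each pair, put into $O$ an endpoint $v$ with $Z_\sigma(v)\le Z_\sigma(u)$.

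Every $w$ has distance greater than $R_0/2$ from $u$ or from $v$. Adding $\lambda$ makes $u$ and $v$ adjacent. With distances taken in $G_\sigma$, we obtain

$$\begin{aligned}Z_{\sigma\cup\lambda}(v)&\ge\sum_{w\in V}\max\{2^{-\operatorname{dist}(v,w)},2^{-1-\operatorname{dist}(u,w)}\}\\&\ge Z_\sigma(v)+\tfrac12Z_\sigma(u)-|V|2^{-R_0/2}\ \ge\ \tfrac54Z_\sigma(v).\end{aligned}$$

The last step uses $|V|2^{-R_0/2}\le1/4$ and $Z_\sigma(v)\ge1$. Since the chosen label had the largest gain, $p(O)\log(5/4)\le2^{-j}\varphi_j$. This proves the claim.

*The pieces.* In each $D_j$ and each of modes 1 and 2, call the $a$ heaviest vertices *leaders*, or all of them if there are fewer. Every other vertex of $D_j$ in these modes has mass at most $\mu_j/a$.

Let $P$ be the restriction of $\otimes x$ to the indices whose first two vertices lie in classes $D_i,D_{i'}$ with $|i-i'|\le1$ and include a leader. For each such $(i,i')$, split according to whether the first vertex is a leader. This gives two rank-one tensors of the required form. Their total weight is at most

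$$2\sum_{|i-i'|\le1}\|x^1|_{D_i}\|_2\,\|x^2|_{D_{i'}}\|_2\le6,$$

which proves property 1.

Let $U_j$ be the restriction of $\otimes x-P$ to the indices contained in $C_{j+1}$ but not in $C_j$. It is a difference of two restrictions to product sets. Such restrictions do not increase the nuclear norm, so $\|U_j\|_*\le2(1+6)$. Also $\|U_j\|_B^2\le\|\otimes x\|_B^2\le1/a$ by (2). This proves property 2 and handles $j=0,1$ in property 3.

*The variance.* Let $j\ge2$. We sum $B_e^2\prod_{w\in e}p(w)$ over the indices $e$ in the support of $U_j$ with $B_e>0$. Write $u,v$ for the vertices of $e$ in modes 1 and 2.

**Case 1: $u$ or $v$ belongs to $C_{j-1}$.** Say $u$ does. The index $e$ also contains a vertex $w\notin C_j$, and $w\in T_{j-1}(\lambda)$ for $\lambda=e\setminus\{u,w\}$. Fix the mode of $w$. Sum first over $u$ using (2), then over $w$ using (6), and finally over $\lambda$, whose product masses sum to at most one. This case contributes $\lesssim2^{-j}\mu_{j-1}/a$.

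In the remaining cases $u,v\in D_{j-1}\cup D_j$. Neither is a leader, because $P$ has been removed.

**Case 2: $\operatorname{dist}_{j-2}(u,v)\le R_0$.** Summing over modes $3,\dots,K$ gives at most $1/a$, since $x^3$ is $a$-flat. We have $v\in T'_{j-2}(u)\setminus C_{j-1}$, so (6) bounds the contribution by $2^{2-j}\mu_{j-2}/a$.

**Case 3: $\operatorname{dist}_{j-2}(u,v)>R_0$.** Fix $\lambda=e\setminus\{u,v\}$, and take the set $O$ from the claim at stage $j-2$. One of $u,v$ lies in $O$, and the other has mass at most $(\mu_{j-1}+\mu_j)/a$. Sum over the latter using the fiber bound, then over $O$, and then over $\lambda$. This case contributes $\lesssim2^{-j}\varphi_{j-2}(\mu_{j-1}+\mu_j)/a$.

Altogether,

$$a\,2^j\|U_j\|_B^2\lesssim\mu_{j-2}+\mu_{j-1}+\varphi_{j-2}(\mu_{j-1}+\mu_j).$$

Take square roots and sum over $j$. Cauchy–Schwarz, (5) and $J\lesssim\ell$ give property 3. ∎

### A.5 Proof of Proposition 1

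Let $\mathcal U(\sigma,v)$ consist of the tensors $U$ that are supported on indices contained in $\operatorname{hull}(\sigma)$ and satisfy $\|U\|_*\le14$ and $\|U\|_B\le v$. For $|\sigma|\le KN$, apply Lemma 2 to the subtensor on the hull. By (4),

$$w(\mathcal U(\sigma,v))\lesssim\ell^4.$$

There are at most $(Kd+1)^{4K2^j}$ seed sets of size at most $4K2^j$. Apply (1) with $u=C_K2^jL$, for a sufficiently large $C_K$. With high probability,

$$\sup_{U\in\mathcal U(\sigma,v)}\langle X,U\rangle\lesssim\ell^4+v\sqrt{2^jL}$$

holds simultaneously for all $j\le J$, all $|\sigma|\le\min(4K2^j,KN)$, and all $v\in\{2^{-i}:0\le i\le\lceil L\rceil\}$.

Each $U_j$ from Lemma 6 belongs to such a class with $v\le2\|U_j\|_B+2^{-L}$. Consequently, for every tuple covered by that lemma, with any three modes as the flat ones,

$$\langle X,\otimes x-P\rangle\lesssim\ell^5+\sqrt{L\ell/a}.\tag{7}$$

Let $M_r$ be the supremum of $\langle X,\otimes x\rangle$ over tuples whose factors are all $N$-sparse and at least $r$ of which are $a$-sparse. An $a$-sparse vector in the unit ball has $\ell_1$ norm at most $\sqrt a$. The slice bound therefore gives

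$$M_{K-2}\le\kappa a^{(K-2)/2}.$$

If $r\le K-3$, choose three modes other than $r$ designated $a$-sparse ones, and split their factors at level $a$. Seven of the eight resulting terms are at most $M_{r+1}$. Lemma 6 applies to the eighth, and its part $P$ satisfies $\langle X,P\rangle\le6M_{r+1}$. By (7),

$$M_r\le13M_{r+1}+O_K\big(\ell^5+\sqrt{L\ell/a}\big).$$

Iterating and using (3), we obtain with high probability

$$\|X\|\lesssim a^{(K-2)/2}+\sqrt{L\ell/a}+\ell^5.$$

The choice $a=\lceil(L\ell)^{1/(K-1)}\rceil$ makes the right-hand side $\lesssim(L\ell)^\gamma$. Since $\|X\|\le\kappa d^K$ always, the exceptional event contributes $O_K(1)$ to the second moment. ∎

### A.6 The lower bound in Theorem 1

By monotonicity it suffices to treat $d=2^h$. For $e$ in the support of $\Lambda$ and an $r$-dimensional subspace $H\subset\mathbb F_2^h$, define the *$r$-cube*

$$Q(e,H)=\{e+z:\ z\in H^K,\ z_1+\dots+z_K=0\}.$$

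With $m=2^r$, it has $q=m^{K-1}$ elements. Summing over the $\pm1$-valued characters of $H$ gives

$$\mathbf 1[z_1+\dots+z_K=0]=\frac1m\sum_\chi\prod_k\chi(z_k).$$

Hence every $r$-cube satisfies

$$\|\mathbf 1_Q\|_*\le m^{K/2}=q\,m^{-(K-2)/2}.\tag{8}$$

Choose the largest $r$ with $2^{r(K-1)}\le rh/2$. Then $q\asymp h\log h$. Since $2^{i(K-1)}/i$ increases with $i$, we also have $2^{i(K-1)}\le ih/2$ for $1\le i\le r$.

Let $n_e$ count the $r$-cubes through $e$ on which $\varepsilon$ is constant. Its mean $\nu$ does not depend on $e$. Each cube is constant with probability $2^{1-q}$.

If $\dim(H\cap H')=i$, then $Q(e,H)$ and $Q(e,H')$ share $q_i=2^{i(K-1)}$ indices. The probability that both are constant is $2^{q_i-1}$ times the product of their probabilities. This factor is one for $i=0$ and at most $d^{i/2}$ for $i\ge1$.

For fixed $H$ and uniform $H'$, we have $\mathbb P(\dim(H\cap H')\ge i)\le(m^2/d)^i$. Indeed, $H$ contains at most $m^i$ linearly independent $i$-tuples, and each lies in $H'$ with probability at most $(m/d)^i$. Thus

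$$\frac{\operatorname{Var}n_e}{\nu^2}\le\sum_{i\ge1}\Big(\frac{m^2}{\sqrt d}\Big)^i\le\frac{2m^2}{\sqrt d}.$$

Define $Y=\nu^{-1}\sum_Q\varepsilon\circ\mathbf 1_Q$, where the sum runs over the constant $r$-cubes. The expected number of these cubes is $d^{K-1}\nu/q$. By (8),

$$\mathbb E\|Y\|_*\le d^{K-1}m^{-(K-2)/2}.$$

On the support of $\Lambda$ we have $Y_e=\varepsilon_en_e/\nu$, and $Y$ vanishes elsewhere. Lemma 1 gives

$$\mathbb E\|\varepsilon\circ\Lambda-Y\|_*\le\sum_{e:\,\Lambda_e=1}\mathbb E|1-n_e/\nu|\le\sqrt2\,m\,d^{-1/4}d^{K-1}.$$

This error is negligible because $m$ is polylogarithmic in $d$. Therefore

$$\mathbb E\|\varepsilon\circ\Lambda\|_*\lesssim d^{K-1}(h\log h)^{-\gamma}.$$

Since $\|\Lambda\|_{\rm mtgs}=d^{K-1}$, this completes the proof of Theorem 1. ∎

### A.7 Proof of Theorem 2

We use the multidimensional density Hales–Jewett theorem (Furstenberg and Katznelson 1991). Given a finite alphabet $\Sigma$, an integer $r$ and $\eta>0$, every subset of $\Sigma^h$ of density at least $\eta$ contains an $r$-dimensional combinatorial subspace once $h$ is large. Such a subspace is specified by $r$ disjoint nonempty sets of positions. Its words take an arbitrary constant value on each of these sets and have prescribed letters elsewhere.

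Take $\Sigma=\{z\in\mathbb F_2^K:\sum_kz_k=0\}$. The support of $\Lambda$ is then $\Sigma^h$. An $r$-dimensional combinatorial subspace is an $r$-cube, with $H$ spanned by the indicators of its $r$ sets of positions.

Fix $r$ and $\eta$, and let $h$ be large. For any signing $\omega$, repeatedly remove disjoint constant $r$-cubes until each remaining sign class has density less than $\eta$. Apply (8) to the cubes and Lemma 1 to the remainder. This gives

$$\|\omega\circ\Lambda\|_*\le\big(2^{-r(K-2)/2}+2\eta\big)d^{K-1}.$$

Since $r$ and $\eta$ were arbitrary, the first assertion follows.

If $|X_e|\ge\Lambda_e$ for all $e$, choose $\omega$ to agree with the signs of $X$. Then

$$d^{K-1}\le\langle X,\omega\circ\Lambda\rangle\le\|X\|\,\|\omega\circ\Lambda\|_*,$$

and the second assertion follows from the first. ∎
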